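\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the characterizations of the Shapley index for music streaming platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero gave three axiomatic characterizations of the Shapley index for streaming problems, up to a positive factor that may depend on the set of artists. We derive all three from one averaging inequality. The first, based on symmetry on fans, is an immediate case. The second, based on order preservation and non-unilateral manipulability, was proved by an induction with two cases. We replace that induction with a single comparison. The third, based on equal impact of artists, keeps a short induction. Provided there are at least three potential artists, it needs that axiom only for departures that leave every user with some stream.
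\end{abstract}

\section{Introduction}

Music streaming platforms sell access to a whole catalogue for a flat fee, and must then decide how much of the proceeds each artist has earned. The best-known answers are the \textit{pro-rata} method, which pools the fees and divides them according to total streams, and the \textit{user-centric} method, which divides each fee according to the streams of the user who paid it (e.g., Alaei et al., 2022; Berganti\~{n}os and Moreno-Ternero, 2025a). A third answer is the \textit{Shapley index}, which splits each fee evenly among the artists the user listened to. It goes back to the work of Ginsburgh and Zang (2003) on museum passes.

The main result of Berganti\~{n}os and Moreno-Ternero (2025b), henceforth BM, is a threefold characterization of this index.\footnote{Theorem numbers, and all our comments on the proofs in BM, refer to the arXiv version of November 2024. Our Theorems 1--3 and Corollary 1 are numbered as theirs.} They start from additivity, reasonable lower bound and equal global impact of users. They then show that the Shapley index is singled out, up to a scale factor that does not affect rewards, by adding any one of the following: symmetry on fans; order preservation together with non-unilateral manipulability; or equal impact of artists. Each addition has its own argument, and the last two are inductions that split into cases.

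In this paper, we give a simpler proof of that result, in the same model and with no extra axioms. Suppose there is only one user. It suffices to show that each streamed artist gets \textit{at least} an equal share, because those shares exhaust the total. Now, an artist who ranks first gets at least an equal share. Under symmetry on fans, every streamed artist ranks first. Under order preservation, every streamed artist would rank first if her streams were raised to the maximum, and non-unilateral manipulability says that she would gain nothing from this. That settles the first two characterizations, with no induction and no cases. Under equal impact of artists, an induction with a one-line step shows again that every streamed artist ranks first. This last argument uses three potential artists, which the model of BM provides.

The saving is not the same in the three parts. It is largest in the second. In the third, the proof is shorter and no longer evaluates the index outside its domain. The first already had a short proof, and ours uses the same ingredients. The gain there is only that it shares one proof with the second and relies on no earlier result.

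We proceed as follows. Section 2 sets up the model and Section 3 recalls the Shapley index. Section 4 contains the axioms and the complete proof. Section 5 compares it with earlier arguments, and Section 6 closes with an illustration. An appendix, on which the proof does not depend, deals with the tightness of the third characterization.

\section{Preliminaries}

The model is due to Berganti\~{n}os and Moreno-Ternero (2025a). There is a set $\mathbb{N}$ of potential artists and a set $\mathbb{M}$ of potential users. BM take both to be sufficiently large. We assume throughout that $|\mathbb{M}|\geq 2$ and, in the results involving equal impact of artists, that $|\mathbb{N}|\geq 3$.

A \textbf{streaming problem} $P=(N,M,t)$ consists of finite nonempty sets $N\subset \mathbb{N}$ and $M\subset \mathbb{M}$, of sizes $n$ and $m$, and a matrix $t=(t_{ij})_{i\in N,j\in M}$ of nonnegative integers with no zero column. The entry $t_{ij}$ counts the streams of artist $i$ by user $j$. Each user pays one unit. The \textit{fans} of artist $i$ and the \textit{list} of user $j$ are
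\begin{equation*}
F_{i}=\{j\in M:t_{ij}>0\}\qquad \text{and}\qquad L^{j}=\{i\in N:t_{ij}>0\}.
\end{equation*}
Deleting user $j$ and her column from $P$ gives $P^{-j}$. Deleting artist $i$ and her row gives $P_{-i}$, which is a problem unless some user streams only $i$.

An \textbf{index} $I$ assigns to each problem $P$ a nonzero vector $I(P)\in \mathbb{R}_{+}^{N}$. The revenue is shared in proportion to it, so the \textit{reward} of artist $i$ is
\begin{equation*}
R_{i}^{I}(P)=\frac{I_{i}(P)}{\sum_{k\in N}I_{k}(P)}\,m.
\end{equation*}

In a one-user problem $(N,\{j\},x)$, we call the column $x$ a \textit{profile} and denote the list by $L(x)$. When $N$ and $j$ are understood, we abbreviate $I(N,\{j\},x)$ to $I(x)$.

\section{The Shapley index}

The \textbf{Shapley index} is given, for each problem $P$ and each $i\in N$, by
\begin{equation}
Sh_{i}(P)=\sum_{j\in F_{i}}\frac{1}{|L^{j}|}.  \label{sh}
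\end{equation}
Thus, each user distributes exactly one unit, all of it within her list. In particular, the coordinates of $Sh(P)$ add up to $m$.\footnote{The name reflects that (\ref{sh}) is the Shapley (1953) value of the game $v(S)=|\{j\in M:L^{j}\subset S\}|$ (Ginsburgh and Zang, 2003). We do not use this fact.}

We say that $I$ is the Shapley index \textbf{up to scale} if there are numbers $\lambda _{N}>0$, one for each set of artists, such that
\begin{equation*}
I(N,M,t)=\lambda _{N}\,Sh(N,M,t)
\end{equation*}
for every problem. In that case, $R^{I}=Sh$. This is the conclusion with which each of the three proofs in BM ends.

\section{Axiomatic characterizations}

All the axioms below appear in BM. The first one allows us to compute the index separately for two groups of users.

\medskip
\textbf{Additivity.} If $M$ is partitioned into nonempty sets $M^{1}$ and $M^{2}$, and $t^{1}$ and $t^{2}$ are the corresponding submatrices of $t$, then
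\begin{equation*}
I(N,M,t)=I(N,M^{1},t^{1})+I(N,M^{2},t^{2}).
\end{equation*}

The second one makes the total index insensitive to which user leaves.

\medskip
\textbf{Equal global impact of users.} For every problem $P$ and all distinct $j,j^{\prime }\in M$,
\begin{equation*}
\sum_{i\in N}I_{i}(P^{-j})=\sum_{i\in N}I_{i}(P^{-j^{\prime }}).
\end{equation*}

The next two are alternative ways of directing fees to artists who are actually streamed.

\medskip
\textbf{Reasonable lower bound.} For every problem $P$ and every $C\subset M$, the rewards of the artists in $\bigcup_{j\in C}L^{j}$ add up to at least $|C|$.

\medskip
\textbf{Null artists.} For every problem $P$, if $F_{i}=\varnothing $, then $I_{i}(P)=0$.

\medskip
We call an index \textbf{basic} if it satisfies additivity, equal global impact of users, and at least one of the last two axioms. The following lemma is common to all the characterizations.

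\begin{lemma}
\label{key} Let $I$ be a basic index.

\begin{enumerate}
\item[(a)] For each $N$, there is $\lambda _{N}>0$ such that, in every one-user problem $(N,\{j\},x)$,
\begin{equation}
\sum_{k\in L(x)}I_{k}(x)=\sum_{k\in N}I_{k}(x)=\lambda _{N}.  \label{total}
\end{equation}

\item[(b)] Suppose that, for every one-user problem $(N,\{j\},x)$ and every $i\in L(x)$, there is a problem $(N,\{j\},y)$ with $L(y)=L(x)$ and
\begin{equation}
I_{i}(x)\geq I_{k}(y)\quad \text{for all }k\in L(x).  \label{top}
\end{equation}
Then $I$ is the Shapley index up to scale, with factors $\lambda _{N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two one-user problems on $N$ with different users form a two-user problem, so they have the same total by \textit{equal global impact of users}. Two with the same user can both be compared with a problem of another user. This defines $\lambda _{N}$. As $I$ is nonnegative, the first equality in (\ref{total}) follows from \textit{reasonable lower bound} with $C=\{j\}$. It also follows from \textit{null artists}.

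(b) Averaging (\ref{top}) over $k\in L(x)=L(y)$, and using (\ref{total}) at $y$, we get
\begin{equation*}
I_{i}(x)\geq \frac{\lambda _{N}}{|L(x)|}\quad \text{for all }i\in L(x).
\end{equation*}
Hence $I(x)\geq \lambda _{N}Sh(x)$ in every coordinate. Both vectors add up to $\lambda _{N}$, so they are equal. \textit{Additivity} extends the equality to any number of users.
\end{proof}

\bigskip

For each characterization, it remains to choose $y$. The first one relies on an axiom that disregards how often an artist is streamed by her fans.

\medskip
\textbf{Symmetry on fans.} For every problem $P$, if $F_{i}=F_{k}$, then $I_{i}(P)=I_{k}(P)$.

\begin{theorem}
\label{one} The indices satisfying additivity, reasonable lower bound, equal global impact of users and symmetry on fans are exactly those equal to the Shapley index up to scale.
\end{theorem}

\begin{proof}
These axioms keep $N$ fixed and are unaffected by the factors $\lambda _{N}$, so we check them for $Sh$. \textit{Additivity} and \textit{symmetry on fans} can be read from (\ref{sh}). \textit{Equal global impact of users} holds because both totals are $m-1$. \textit{Reasonable lower bound} holds because $R^{Sh}=Sh$ and each user in $C$ distributes one unit within her list.

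Conversely, a basic index with \textit{symmetry on fans} satisfies (\ref{top}) with $y=x$, as all artists in $L(x)$ have the same fan. Lemma \ref{key} applies.
\end{proof}

\bigskip

The second characterization uses two axioms instead of symmetry on fans. One compares two artists in the same problem. The other denies an artist any gain from extra streams by users who were already her fans.

\medskip
\textbf{Order preservation.} For every problem $P$, if $t_{ij}\geq t_{kj}$ for all $j\in M$, then $I_{i}(P)\geq I_{k}(P)$.

\medskip
\textbf{Non-unilateral manipulability.} If $t^{\prime }$ is obtained from $t$ by weakly increasing the positive entries of row $i$, with all other entries unchanged, then $I_{i}(N,M,t)\geq I_{i}(N,M,t^{\prime })$.

\begin{theorem}
\label{two} The indices satisfying additivity, reasonable lower bound, equal global impact of users, order preservation and non-unilateral manipulability are exactly those equal to the Shapley index up to scale.
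\end{theorem}

\begin{proof}
As before, it suffices to check the two new axioms for $Sh$. The premise of \textit{order preservation} gives $F_{i}\supset F_{k}$, and the change in \textit{non-unilateral manipulability} alters no list. Both axioms then follow from (\ref{sh}).

Conversely, let $I$ be a basic index satisfying the two axioms. Given $x$ and $i\in L(x)$, obtain $y$ from $x$ by raising $x_{i}$ to $\max_{k}x_{k}$. Then $L(y)=L(x)$ and, for every $k$,
\begin{equation*}
I_{i}(x)\geq I_{i}(y)\geq I_{k}(y),
\end{equation*}
by \textit{non-unilateral manipulability} and \textit{order preservation}, respectively. Lemma \ref{key} applies.
\end{proof}

\bigskip

The last axiom adapts the balanced contributions property of Myerson (1980): any two artists are affected equally by each other's departure.

\medskip
\textbf{Equal impact of artists.} For every problem $P$ and all distinct $i,k\in N$ such that $P_{-i}$ and $P_{-k}$ are problems,
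\begin{equation*}
I_{i}(P)-I_{i}(P_{-k})=I_{k}(P)-I_{k}(P_{-i}).
\end{equation*}

BM omit the proviso that $P_{-i}$ and $P_{-k}$ be problems, although an index is otherwise undefined at them. Any convention for the remaining cases can only strengthen the axiom, so the uniqueness below holds under every such convention.

\begin{theorem}
\label{three} Let $|\mathbb{N}|\geq 3$. For each $\lambda >0$, the index $\lambda Sh$ satisfies additivity, reasonable lower bound, equal global impact of users and equal impact of artists. Conversely, every index satisfying these axioms is the Shapley index up to scale, with the same factor for all sets of two or more artists.
\end{theorem}

\begin{proof}
Only the last axiom remains to be checked. By (\ref{sh}),
\begin{equation}
Sh_{i}(P)-Sh_{i}(P_{-k})=\sum_{j\in F_{i}\cap F_{k}}\left( \frac{1}{|L^{j}|}-\frac{1}{|L^{j}|-1}\right) ,  \label{bal}
\end{equation}
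which is symmetric in $i$ and $k$.

Conversely, let $I$ be a basic index satisfying \textit{equal impact of artists}. By (\ref{total}), unstreamed artists get zero in one-user problems. Let $P=(N,\{j\},x)$ have at least two streamed artists, and let $Q$ result from adding an unstreamed artist $k\notin N$. For each $i\in N$, both $Q_{-k}=P$ and $Q_{-i}$ are problems, so
\begin{equation}
I_{i}(Q)-I_{i}(P)=I_{k}(Q)-I_{k}(Q_{-i})=0.  \label{add}
\end{equation}
Summing over $i$ gives $\lambda _{N\cup \{k\}}=\lambda _{N}$ whenever $n\geq 2$. Thus, any two sets of at least two artists have the same factor as their union. Call this common value $\lambda $.

We show, by induction on $\ell =|L(x)|$, that in every one-user problem $P=(N,\{j\},x)$ all streamed artists have the same index, which by (\ref{total}) is $\lambda _{N}/\ell $. This is trivial for $\ell =1$. For $\ell \geq 2$, we may assume by (\ref{add}) that $n\geq 3$, adding an unstreamed artist if necessary. Then, for distinct $i,k\in L(x)$, the axiom and the induction hypothesis give
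\begin{equation*}
I_{i}(P)-I_{k}(P)=I_{i}(P_{-k})-I_{k}(P_{-i})=\frac{\lambda }{\ell -1}-\frac{\lambda }{\ell -1}=0.
\end{equation*}
So Lemma \ref{key} applies with $y=x$.
\end{proof}

\bigskip

The factor for a single artist is immaterial, as she receives all the revenue anyway. It too equals $\lambda $ if one drops the proviso in the axiom, with the convention that users left without streams are ignored, and that all indices are zero if no user remains. Indeed, (\ref{bal}) is still valid in that case, and (\ref{add}) then holds with one streamed artist as well. The axioms thus characterize exactly the indices $\lambda Sh$ with $\lambda >0$ under that convention.

Finally, each converse above was proved for all basic indices, and $Sh$ satisfies null artists by (\ref{sh}). We have therefore also proved the following.

\begin{corollary}
Theorems \ref{one}, \ref{two} and \ref{three} (the last one, again, for $|\mathbb{N}|\geq 3$) remain true with null artists in place of reasonable lower bound.
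\end{corollary}

\section{Placing the proof in the literature}

Using additivity to pass to elementary problems is the method of Shapley (1953). It underlies the related characterization for museum passes in Berganti\~{n}os and Moreno-Ternero (2015). For streaming, Gon\c{c}alves-Dosantos et al. (2025) characterize the same rule, among indices that add up to the total revenue, by the counterparts of additivity, null artists and symmetry on fans. Part (a) of Lemma \ref{key} collects two steps of the proof of Theorem 1 in BM. We claim no novelty for any of this. Table 1 shows how the rest of our proof differs from theirs.

\begin{center}
\begin{tabular}{|l|p{5.1cm}|p{4.7cm}|}
\hline
& BM & This paper \\ \hline
Theorem 1 & Direct computation & Lemma 1 with $y=x$ \\ \hline
Theorem 2 & Downward induction on the number of most-streamed artists, with a base case and two further cases & Lemma 1 with one entry of $x$ raised \\ \hline
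Theorem 3 & Induction on $n$ with two cases, and an auxiliary profile to match the factors at each step & Identity (\ref{add}), then an induction with a one-line step \\ \hline
\end{tabular}

\medskip
Table 1. The uniqueness arguments
\end{center}

The closest antecedent of our argument is the proof of Theorem 2 in BM. The raised profile $y$ comes from there, as does the idea of turning lower bounds into equalities by adding them up. BM determine the whole vector $I(y)$ by induction, and apply order preservation at the \textit{original} profile $x$ to deal with the most-streamed artists. We apply order preservation at the \textit{raised} profile instead. This bounds $I_{i}(y)$ from below without determining it, and treats all streamed artists alike. Both the induction and the cases disappear, and Theorems \ref{one} and \ref{two} become two instances of (\ref{top}).

The inductive step in Theorem \ref{three} is the classical one for balanced contributions (Myerson, 1980), which BM also use. Identity (\ref{add}) corresponds to their first case. We observe that it needs no induction hypothesis and, once summed, settles the scale factors in advance. In addition, when the user streams only artist $i$, that first case evaluates the index at $P_{-i}$, which is not a problem. Our proof avoids this by adding a third artist. The null artists version of the result reappears in Berganti\~{n}os and Moreno-Ternero (2025c, Theorem 3(c)), where the Shapley index is presented as the intersection of two larger families.

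More recently, Berganti\~{n}os and Moreno-Ternero (2026, Theorem 2) have given another characterization with non-unilateral manipulability, for indices that add up to $m$. Order preservation is replaced there by two axioms. \textit{Symmetry} gives equal indices to artists with equal rows. \textit{Artist monotonicity} implies that no artist gains when the streams of another one increase. Their proof raises the positive entries of a profile to the maximum, one after another, and shows that the whole vector of indices stays the same along the way. That result is also covered by Lemma \ref{key}. Let $y$ be the final profile. No step increases the index of artist $i$, and symmetry at $y$ gives (\ref{top}).

\section{Discussion}

We have obtained the characterizations of BM from a single requirement: in a one-user problem, each streamed artist does at least as well as the best-placed artist at some profile with the same list. That profile may differ from one artist to another, and the index never has to be computed there. A small example illustrates the point.

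\begin{example}
Let $I$ satisfy the axioms of Theorem \ref{two}, with $N=\{1,2,3\}$ and $\lambda _{N}=1$, and let $x=(1,2,5)$. Artist 1 ranks first at $(5,2,5)$, artist 2 at $(1,5,5)$, and artist 3 at $x$ itself. Hence
\begin{equation*}
I_{1}(x)\geq I_{1}(5,2,5)\geq \tfrac{1}{3},\qquad I_{2}(x)\geq I_{2}(1,5,5)\geq \tfrac{1}{3},\qquad I_{3}(x)\geq \tfrac{1}{3}.
\end{equation*}
As the total is $1$, each artist gets exactly $\tfrac{1}{3}$.
\end{example}

One may ask whether Theorem \ref{three} admits a similar shortcut. The appendix shows that equal impact of artists is needed at every list size from two onwards. Any proof must therefore use all those sizes, as our induction does.

\section*{Appendix}

Each index below is defined on one-user problems and extended by additivity. In each, all users distribute the same amount, given $N$, and do so within their lists. Hence additivity, equal global impact of users, reasonable lower bound and null artists all hold.

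\subsection*{No list size can be skipped in Theorem \ref{three}}

Fix an integer $r$ with $2\leq r\leq |\mathbb{N}|$ and a potential artist, called $1$. Consider a one-user problem $P$ with a list $L$ of size $\ell $. If $\ell <r$ or $1\notin L$, let $I(P)=Sh(P)$. Otherwise, give zero to the unstreamed artists and let
\begin{equation*}
I_{1}(P)=\frac{2}{\ell },\qquad I_{k}(P)=\frac{\ell -2}{\ell (\ell -1)}\quad \text{for }k\in L\setminus \{1\}.
\end{equation*}
These numbers add up to $1$, so $R^{I}\neq Sh$.

Yet equal impact of artists holds at every one-user problem with $\ell \neq r$. If one of the two artists is unstreamed, both sides of the axiom vanish. If $\ell <r$ or $1\notin L$, then $I$ agrees with $Sh$ at the three problems involved. If $\ell >r$ and $1\in L$, the artists in $L\setminus \{1\}$ are treated symmetrically and, for each such artist $k$,
\begin{equation*}
I_{1}(P)-I_{k}(P)=\frac{1}{\ell -1}=\frac{2}{\ell -1}-\frac{1}{\ell -1}=I_{1}(P_{-k})-I_{k}(P_{-1}).
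\end{equation*}

\subsection*{The third potential artist in Theorem \ref{three}}

With our weak form of equal impact of artists, the assumption $|\mathbb{N}|\geq 3$ cannot be relaxed to $|\mathbb{N}|\geq 2$. Let $\mathbb{N}=\{1,2\}$. In one-user problems, let the index be $2$ if $N=\{1\}$ and $1$ if $N=\{2\}$. If $N=\{1,2\}$, let it be $(3,0)$, $(0,3)$ or $(2,1)$, according to whether the list is $\{1\}$, $\{2\}$ or $\{1,2\}$. The axiom applies only when every user streams both artists, and then both of its sides are zero. However, $R^{I}\neq Sh$.

\begin{thebibliography}{99}

\bibitem{AMMP} Alaei, S., Makhdoumi, A., Malekian, A., Peke\v{c}, S., 2022. Revenue-sharing allocation strategies for two-sided media platforms: Pro-rata vs. user-centric. Management Science 68(12), 8699--8721.

\bibitem{BM15} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2015. The axiomatic approach to the problem of sharing the revenue from museum passes. Games and Economic Behavior 89, 78--92.

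\bibitem{BM25a} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025a. Revenue sharing at music streaming platforms. Management Science 71(10). arXiv:2310.11861.

\bibitem{BM25b} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025b. The Shapley index for music streaming platforms. Information Economics and Policy 71, 101142. arXiv:2411.07166.

\bibitem{BM25c} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025c. New methods to compensate artists in music streaming platforms. arXiv:2510.25275.

\bibitem{BM26} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. Monotonicity in streaming problems. arXiv:2610.25167.

\bibitem{GZ} Ginsburgh, V., Zang, I., 2003. The museum pass game and its value. Games and Economic Behavior 43, 322--325.

\bibitem{GMS} Gon\c{c}alves-Dosantos, J.C., Mart\'{\i}nez, R., S\'{a}nchez-Soriano, J., 2025. Measuring success in streaming platforms. Journal of Economic Behavior and Organization 232, 106941. Earlier version: arXiv:2403.08421.

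\bibitem{My} Myerson, R.B., 1980. Conference structures and fair allocation rules. International Journal of Game Theory 9, 169--182.

\bibitem{Sh} Shapley, L.S., 1953. A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (Eds.), Contributions to the Theory of Games II. Princeton University Press, 307--317.

\end{thebibliography}

\end{document}
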